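# On the Summable Adaptive Condition for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often an adaptive MCMC algorithm may switch between kernels which are individually ergodic but need not share a drift function. Bai, Roberts and Rosenthal [4] showed that summable switching probabilities $p_n$ ensure ergodicity, and that $p_n=O(1/n)$ does not. We find the necessary and sufficient condition on a nonincreasing sequence $p_n$ for kernels with polynomial, stretched exponential and geometric rates, with and without reversibility. We also determine exactly when the half-Cauchy algorithm of [4] is ergodic.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own output to choose its next transition kernel, as in the adaptive Metropolis algorithm of Haario et al. [11]. This feedback can destroy convergence even when every available kernel is ergodic [18, 15]. Roberts and Rosenthal [18] showed that convergence is preserved under two conditions, Diminishing Adaptation and Containment.

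On unbounded spaces, Containment is usually verified by finding one drift function which serves all of the kernels [2, 18, 3, 4], possibly with constants depending on the kernel [20, 10]. Other results restrict the algorithm. Craiu et al. [7] use a fixed kernel outside a compact set. Chimisov et al. [5] allow several drift functions, but then adapt only inside a set where all of them are bounded. Chotard [6] assumes that the state and parameter are bounded in probability. Recent results on rare adaptation assume simultaneous uniform ergodicity [14] or simultaneous Wasserstein contraction [13].

One result of Bai, Roberts and Rosenthal needs no relation at all between the kernels. By [4, Proposition 4], an algorithm using finitely many ergodic kernels is ergodic if the probabilities $p_n$ of changing kernel at time $n$ are summable. Their Example 2 shows that two Metropolis-Hastings kernels for a half-Cauchy target can fail when $p_n=O(1/n)$. Together these suggest that summability is essentially the end of the matter.

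In this paper we ask what can replace summability when we know how fast each kernel converges on its own. For polynomially ergodic kernels the exact condition is $\sum_{k=n}^{n^2}p_k\to0$, whatever the exponent. For geometrically ergodic kernels it is $p_n=o(1/\sqrt{n\log n})$, and if they are also reversible it is $p_n=o(1/\log n)$. We obtain the intermediate cases as well. The algorithm may use its entire past to decide when and where to switch. To our knowledge these thresholds are new.

Our positive results sum over the possible sequences of kernels. This is the description-length argument of adaptive data analysis [9], and it reflects the principle that feedback is limited by the information it uses [21]. For reversible kernels we also use the spectral argument behind weak Poincaré inequalities [19, 1]. The nearest analogue in control theory is the average dwell-time condition [12], where the Lyapunov functions are comparable up to constants. No such comparison is available here.

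### 1.1 Preliminaries

Let $\pi$ be a probability distribution on a space $\mathcal X$ with a countably generated $\sigma$-field, and write $\|\mu\|=\sup_A|\mu(A)|$. Let $\{P_\gamma:\gamma\in\mathcal Y\}$ be a countable family of kernels. We always assume that $\pi P_\gamma=\pi$ and that $\|P_\gamma^t(x,\cdot)-\pi\|\to0$ for all $x$ and $\gamma$.

An *adaptive algorithm* is a process $(X_n,\Gamma_n)$ on $\mathcal X\times\mathcal Y$, adapted to a filtration $(\mathcal G_n)$, such that

$$\mathbb P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A).\tag{1}$$

Randomised adaptation is allowed, and the initial law is part of the algorithm. The algorithm is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$.

*Diminishing Adaptation* means that $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability. *Containment* means that for each $\epsilon>0$ the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability, where $M_\epsilon(x,\gamma)=\inf\{t\ge1:\|P_\gamma^t(x,\cdot)-\pi\|\le\epsilon\}$.

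**Theorem 1** ([18]). *An algorithm with both of these properties is ergodic.*

We measure the speed of the individual kernels by

$$\beta(t)=\sup_{\gamma\in\mathcal Y}\int\pi(dx)\,\|P_\gamma^t(x,\cdot)-\pi\|.$$

The family is *polynomial* if $\beta(t)=O(t^{-\alpha})$ for some $\alpha>0$. It has *order* $a\in(0,1]$ if $\beta(t)\le Ce^{-ct^a}$. Here and below, $c$ and $C$ are positive constants which may change from line to line. For finite $\mathcal Y$ these are conditions on each kernel separately. Every geometrically ergodic kernel has order 1, by [17].

A *switch* occurs at time $n$ if $\Gamma_n\ne\Gamma_{n-1}$. A *budget* is a nonincreasing sequence $p=(p_n)$ in $[0,1]$ which tends to zero. An algorithm *obeys* $p$ if

$$\mathbb P(\Gamma_n\ne\Gamma_{n-1})\le p_n\qquad\text{for all }n\ge1.$$

Such an algorithm automatically has Diminishing Adaptation.

Since $\beta$ ignores $\pi$-null sets, we need the following condition.

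**A1:** the mass of the part of $\mathcal L(X_n)$ which is singular with respect to $\pi$ tends to zero.

**Remark 1.** Condition (A1) is necessary for ergodicity. Each step preserves absolute continuity, because $\mathcal Y$ is countable, so (A1) holds if $\mathcal L(X_0)\ll\pi$. It holds from every starting point if $P_\gamma(x,\cdot)$ is the sum of $r_\gamma(x)\delta_x$ and a measure absolutely continuous with respect to $\pi$, where $\sup_\gamma r_\gamma(x)<1$. This covers the Metropolis-Hastings algorithms of Section 4.

### 1.2 Organisation of the Paper

Section 2 states the switching thresholds for finite families, and extends the sufficient conditions to families which grow with time.

Section 3 describes the two constructions which show that the thresholds are exact.

Section 4 returns to the Metropolis-Hastings algorithms of [4]. It solves the half-Cauchy example and treats algorithms with a fixed component.

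The proofs are collected in Section 5.

## 2 How Often May an Algorithm Switch?

### 2.1 Finite Families

Call a budget *safe* for a class of families if every algorithm which uses a family from the class, satisfies (A1), and obeys the budget is ergodic.

**Theorem 2.** *For each class of finite families in the following table, a budget $p$ is safe if and only if it satisfies the condition shown.*

| Rate of the individual kernels | Arbitrary kernels | Reversible kernels |
|---|---|---|
| no rate assumed | $\sum_n p_n<\infty$ | $\sum_n p_n<\infty$ |
| $\beta(t)=O(t^{-\alpha})$, with $\alpha>0$ fixed | $\sum_{k=n}^{n^2}p_k\to0$ | $\sum_{k=n}^{n^2}p_k\to0$ |
| order $a$, with $a\in(0,1]$ fixed | $p_n=o\big((n\log n)^{-1/(1+a)}\big)$ | $p_n=o\big(n^{a-1}/\log n\big)$ |

*When the condition holds, each such algorithm also satisfies Containment, and*

$$\Delta_n:=\|\mathcal L(X_n,\Gamma_n)-\pi\otimes\mathcal L(\Gamma_n)\|\to0.\tag{2}$$

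*When it fails, there is an algorithm obeying $p$, with two kernels from the class on a countable space, for which ergodicity and Containment both fail.*

Sufficiency is proved in Section 5.2. Necessity follows from Propositions 1 and 2 below and Theorem 1. Sufficiency in the first row is essentially [4, Proposition 4].

**Remark 2.** The last row has a heuristic explanation. Switches made at rate $p$ carry about $np\log(1/p)$ units of information by time $n$. Arbitrary kernels can be relied on to mix only between switches, so this quantity should be compared with $-\log\beta(1/p)$. Reversible kernels keep mixing across switches, so the comparison is with $-\log\beta(n)$. The reversible geometric case is different. There the factor $1/\log n$ arises because an algorithm can do damage on about $\log n$ separate time scales.

### 2.2 Growing Families

Finiteness of $\mathcal Y$ can be relaxed as follows.

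**A2:** there are a constant $D$ and deterministic sets $\mathcal Y_0\subset\mathcal Y_1\subset\cdots$ such that $|\mathcal Y_n|\le(n+2)^D$ and $\Gamma_n\in\mathcal Y_n$ almost surely.

A finite-dimensional parameter satisfies (A2) if at time $n$ it is stored to $O(\log n)$ digits.

**Theorem 3.** *Assume (A1) and (A2). The conditions in the last two rows of Theorem 2 still imply ergodicity, Containment and (2), provided that $o(1/\log n)$ is replaced by $o(1/\log^2n)$ in the reversible case with $a=1$.*

This is also proved in Section 5.2. We make no claim that the extra logarithm is necessary.

## 3 Two Counterexamples

In the first example, each kernel carries the chain along a row of states and then sends it home. A switch at the right moment moves it to the next row instead.

**Example 1.** Fix $a\in(0,1]$. For $j\ge0$ let

$$\ell_j=\big\lceil((j+2)\log(j+2))^{1/a}\big\rceil,\qquad m_j=(\ell_0\ell_1\cdots\ell_j)^{-1},\qquad B_j=\{j\}\times\{1,\dots,\ell_j\}.$$

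Let $\mathcal X=\{o\}\cup\bigcup_jB_j$. Let $\pi$ be proportional to $4$ at $o$ and to $m_j$ at each point of $B_j$. For $\gamma\in\{0,1\}$, the kernel $P_\gamma$ moves as follows.

- If $j\equiv\gamma\pmod2$, it moves from $o$ to $(j,1)$ with probability $m_j/4$. It moves from $(j,i)$ to $(j,i+1)$ when $i<\ell_j$, and from $(j,\ell_j)$ to a uniform point of $B_{j+1}$.
- If $j\not\equiv\gamma\pmod 2$, it moves from every point of $B_j$ to $o$.
- In addition, $P_1$ moves from $o$ to each point of $B_0$ with probability $m_0/4$.

With the remaining probability, which is at least $1/2$, the chain stays at $o$. The flow into each point of $B_j$ is $m_j$, so both kernels preserve $\pi$. Both are irreducible and aperiodic.

**Proposition 1.** *The kernels of Example 1 have order $a$. If a budget is not $o((n\log n)^{-1/(1+a)})$, then it is obeyed by a non-ergodic algorithm using these kernels.*

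The proof is in Section 5.4.

**Remark 3.** The rule "use $P_{j\bmod2}$ in $B_j$" sends the chain from $B_0$ to infinity surely. For $a=1$ it does so with two geometrically ergodic kernels, making only about $\sqrt{n/\log n}$ switches by time $n$.

In the second example, each kernel is a birth-death chain with some leaves attached. The two kernels attach the same leaves in different places.

**Example 2.** Let $r_0\ge r_1\ge\cdots>0$, and let $h_0,h_1,\dots$ be positive integers such that

$$0\le h_{j+1}-h_j\le1,\qquad q_j:=2^{-h_j-1}\ge4r_j.\tag{3}$$

Let $\mathcal X=\{0,1,\dots\}\cup\{0',1',\dots\}$ and $o=0$. Let $\pi$ be proportional to $2^{-j}$ at $j$ and to $2^{-j-h_j}$ at $j'$. For $j\ge1$ and both values of $\gamma$, put

$$P_\gamma(j,j-1)=r_j,\qquad P_\gamma(j-1,j)=r_j/2.$$

For $j\ge0$, put

$$P_0(j,j')=q_j,\quad P_0(j',j)=\tfrac12,\qquad P_1(j+h_j,j')=P_1(j',j+h_j)=\tfrac12.$$

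Otherwise the chain stays where it is. Both kernels are irreducible, aperiodic and reversible with respect to $\pi$.

**Proposition 2.** *Suppose a budget violates one of the conditions in the reversible column of Theorem 2. Then $(r_j)$ and $(h_j)$ can be chosen so that the kernels of Example 2 belong to the corresponding class, and the budget is obeyed by a non-ergodic algorithm using them.*

The proof is in Section 5.5.

## 4 Adaptive Metropolis-Hastings Algorithms

### 4.1 The Half-Cauchy Example

**Example 3** ([4, Example 2], with a general threshold). Let $\pi(x)\propto(1+x^2)^{-1}$ on $(0,\infty)$. Let $P_1$ be the Metropolis kernel with standard normal increments, and let $P_{-1}$ be the same kernel in the coordinate $1/x$. Inversion preserves $\pi$, so both kernels do. Fix a sequence $1\ge b_1\ge b_2\ge\cdots>0$ tending to zero, and switch at time $n$ exactly when $X_n^{\Gamma_{n-1}}<b_n$.

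It is proved in [4] that this algorithm is not ergodic for $b_n=1/n$, and remarked that it is ergodic for $b_n=n^{-r}$ with $r>1$.

**Theorem 4.** *From any initial state, the algorithm of Example 3 is ergodic if and only if $\sum_{k=n}^{n^2}b_k\to0$.*

The proof is in Section 5.6.

**Remark 4.** This example therefore attains the polynomial threshold of Theorem 2. It fails for $b_n\asymp1/(n\log n)$. It is ergodic for $b_n\asymp1/(n\log n\log\log n)$, although that sequence is not summable.

### 4.2 Algorithms with a Fixed Component

A single reversible component is enough to recover the reversible thresholds.

**Theorem 5.** *Let $P_\gamma=\theta P+(1-\theta)R_\gamma$, where $\theta\in(0,1)$, the kernel $P$ is reversible with respect to $\pi$, and the $R_\gamma$ are any kernels preserving $\pi$. Suppose that $P$ is polynomial or has order $a$. Then the corresponding sufficient conditions for reversible kernels in Theorems 2 and 3 apply to $\{P_\gamma\}$.*

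**Corollary 1.** *Let $\pi(x)\propto e^{-\lambda|x|}$ on $\mathbb R^d$, with $\lambda>0$. Consider Metropolis kernels whose symmetric increment densities have a common positive lower bound on some ball about the origin. Any algorithm which satisfies (A2) and obeys a budget $p_n=o(1/\log^2n)$ is ergodic and satisfies Containment.*

Both results are proved in Section 5.7.

**Remark 5.** For this target, [4, Proposition 6] allows adaptation at every step but needs a sufficiently wide fixed component. In Corollary 1 the width is arbitrary.

For hyperbolic tails of index $m$, the drift condition of [8, Section 3.2] shows, under the regularity assumptions made there, that a compactly supported component has order $m/(2-m)$. Theorem 5 then requires no bound on the support of the remaining proposals, in contrast with [4, Assumption 5].

## 5 Proofs of the Results

### 5.1 Summing over Sequences of Kernels

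For a word $w=(w_1,\dots,w_t)$ with letters in $\mathcal Y$, let $P_w=P_{w_1}\cdots P_{w_t}$ and

$$\rho(w)=\sup\{\mu P_w(A)-\mu(\mathcal X)\pi(A):\ 0\le\mu\le\pi,\ A\text{ measurable}\}.$$

Write $\gamma^t$ for the constant word of length $t$, and $\Gamma_{s:t}=(\Gamma_s,\dots,\Gamma_{t-1})$. Define

$$e_n(K)=\sup_A\{\mathbb P(X_n\in A)-K\pi(A)\}.$$

As $K\to\infty$, this decreases to the singular mass of $\mathcal L(X_n)$.

**Lemma 1.** *Consider an algorithm obeying $p$. Let $s<t$ and $K\ge1$. Let $W$ be a finite nonempty set of words of length $t-s$, and let $\mathcal Y'\subset\mathcal Y$ be finite and nonempty. Then*

$$e_t(K|W|)\le e_s(K)+\mathbb P(\Gamma_{s:t}\notin W),\tag{4}$$

$$e_t(|W|)\le e_s(K)+\mathbb P(\Gamma_{s:t}\notin W)+K|W|\max_{w\in W}\rho(w),\tag{5}$$

$$\Delta_t\le e_s(K)+\mathbb P(\Gamma_s\notin\mathcal Y')+2\sum_{k=s+1}^tp_k+K|\mathcal Y'|\max_{\gamma\in\mathcal Y'}\rho(\gamma^{t-s}).\tag{6}$$

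**Proof:** Write $\mathcal L(X_s)\wedge K\pi=g\cdot\mathcal L(X_s)$ with $0\le g\le1$, so that $\mathbb E[1-g(X_s)]=e_s(K)$. The measures

$$\mu_\gamma(A)=\mathbb E[g(X_s);\,\Gamma_s=\gamma,\,X_s\in A]$$

satisfy $\mu_\gamma\le K\pi$ and $\mu_\gamma(\mathcal X)\le\mathbb P(\Gamma_s=\gamma)$. We claim that

$$\mathbb E[g(X_s);\,\Gamma_{s:t}=w,\,X_t\in A]\le\mu_{w_1}P_w(A).\tag{7}$$

For words of length one this follows from (1). If $w=(w',\gamma)$, then (1) shows that the left side equals

$$\mathbb E[g(X_s)P_\gamma(X_{t-1},A);\ \Gamma_{s:t-1}=w',\ \Gamma_{t-1}=\gamma].$$

Dropping the restriction $\Gamma_{t-1}=\gamma$ proves (7) by induction.

Summing over $W$ gives

$$\mathbb P(X_t\in A)\le e_s(K)+\mathbb P(\Gamma_{s:t}\notin W)+\sum_{w\in W}\mu_{w_1}P_w(A).$$

Each summand is at most $K\pi(A)$, and also at most $\pi(A)+K\rho(w)$. This gives (4) and (5).

For (6), let $B\subset\mathcal X\times\mathcal Y$ have sections $B_\gamma$, and let $\sigma=\sum_{k=s+1}^tp_k$. Applying (7) to constant words gives

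$$\mathbb P((X_t,\Gamma_t)\in B)\le e_s(K)+\mathbb P(\Gamma_s\notin\mathcal Y')+\sigma+\sum_{\gamma\in\mathcal Y'}\big[\mathbb P(\Gamma_s=\gamma)\pi(B_\gamma)+K\rho(\gamma^{t-s})\big].$$

Finally, $\|\mathcal L(\Gamma_s)-\mathcal L(\Gamma_t)\|\le\sigma$. $\square$

The constant $K$ does not appear on the left side of (5). This is what allows us to discard the effect of earlier switches.

**Lemma 2.** (a) *If $w$ contains $\ell$ equal consecutive letters, then $\rho(w)\le\beta(\ell)$.*

(b) *If at least $t$ factors of $P_w$ are reversible members of the family, then $\rho(w)\le\beta(t)^{1/4}$. The other factors need only preserve $\pi$.*

**Proof:** Each factor preserves the inequality $\mu\le\pi$ and contracts total variation. This gives (a).

For (b), follow the density $f=d\mu/d\pi$ through the factors. Each factor acts by its adjoint on $L^2(\pi)$. Thus $f$ stays in $[0,1]$, its mean is constant, and its variance does not increase. Let $v$ be the final variance, and suppose that $v>\beta(t)^{1/2}$.

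Consider a reversible factor $P$ acting on the current density $f$. We have $|P^tf(x)-\pi(f)|\le\|P^t(x,\cdot)-\pi\|\le1$, so $\operatorname{Var}_\pi(P^tf)\le\beta(t)$. Jensen's inequality for the normalised spectral measure of $f-\pi(f)$ gives

$$\left(\frac{\operatorname{Var}_\pi(Pf)}{\operatorname{Var}_\pi(f)}\right)^t\le\frac{\operatorname{Var}_\pi(P^tf)}{\operatorname{Var}_\pi(f)}\le\frac{\beta(t)}v\le\beta(t)^{1/2}.$$

So $t$ such factors together multiply the variance by at most $\beta(t)^{1/2}$. The initial variance is at most one, and we have a contradiction. Hence $v\le\beta(t)^{1/2}$, and the Cauchy-Schwarz inequality gives (b). $\square$

### 5.2 Sufficiency in Theorems 2 and 3

It is enough to prove (2). Ergodicity is then immediate. Moreover,

$$\mathbb P(M_\epsilon(X_n,\Gamma_n)>t)\le\Delta_n+\beta(t)/\epsilon.$$

Here $\beta(t)\to0$, by dominated convergence when $\mathcal Y$ is finite. Each $M_\epsilon(X_n,\Gamma_n)$ is finite, so Containment follows.

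Fix $\eta>0$. By (A1), there are $k_0$, as large as we wish, and $K\ge1$ such that $e_{k_0}(K)\le\eta$. We show that $\limsup\Delta_n\le3\eta$. For finite $\mathcal Y$ we take $\mathcal Y_n=\mathcal Y$.

**No rate.** Choose $k_0$ with $\sum_{k>k_0}p_k\le\eta$. By (6) and Lemma 2(a), $\Delta_n\le3\eta+K|\mathcal Y|\beta(n-k_0)$.

**Polynomial rate.** Splitting the sum at the points $2^{2^i}$ shows that the hypothesis implies

$$\sum_{k\le n}p_k\log(k+2)=o(\log n).\tag{8}$$

Let $s=\lceil n/2\rceil$. Give a word $(w_{k_0},\dots,w_{s-1})$ with $w_k\in\mathcal Y_k$ the cost

$$\chi(w)=(D+2)\sum_{k:\,w_k\ne w_{k-1}}\log(k+2).$$

By (A2),

$$\sum_we^{-\chi(w)}\le|\mathcal Y_{k_0}|\prod_k\big(1+(k+2)^{-2}\big)\le C.$$

So the set $W$ of words with cost at most $(\alpha/4)\log n$ has $|W|\le Cn^{\alpha/4}$. By (8) and Markov's inequality, $\mathbb P(\Gamma_{k_0:s}\notin W)\to0$. Hence (4) gives $e_s(K|W|)\le\eta+o(1)$.

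Apply (6) between times $s$ and $n$, with $\mathcal Y'$ the set of last letters of words in $W$. Since $\sum_{k=s}^np_k\to0$,

$$\Delta_n\le\eta+o(1)+K|W|^2\beta(n-s)=\eta+o(1).$$

**Order $a$.** Let $\varepsilon\in(0,1/2)$ be a constant to be chosen. The hypothesis is $p_n=o(p_n^*)$, with $p_n^*$ as below. For given $n$ we also define functions $u$ and $N$.

| Case | $p_n^*$ | $u(t)$ | $N(t)$ |
|---|---|---|---|
| arbitrary kernels | $(n\log n)^{-1/(1+a)}$ | $(t\log n)^{a/(1+a)}$ | $\varepsilon u(t)/\log n$ |
| reversible, $a<1$ | $n^{a-1}/\log n$ | $t^a$ | $\varepsilon u(t)/\log n$ |
| reversible, $a=1$, under (A2) | $1/\log^2n$ | $t$ | $\varepsilon u(t)/\log n$ |
| reversible, $a=1$, finite $\mathcal Y$ | $1/\log n$ | $t$ | $\varepsilon u(t)$ |

In every case, $N(t)\to\infty$ as $n\to\infty$, uniformly for $1/p_n^*\le t\le n$. For such $t$, fix a length in $[t,3t]$. Let $W$ be the set of words of that length with letters in $\mathcal Y_n$ and at most $N(t)$ changes of letter. We claim that for large $n$,

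$$|W|\le e^{\omega(\varepsilon)u(t)},\qquad\max_{w\in W}\rho(w)\le C_0e^{-c_0u(t)},\tag{9}$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, and $c_0,C_0$ do not depend on $\varepsilon$.

A word is determined by the starting positions and letters of its runs. In the first three cases, this gives $|W|\le(3n|\mathcal Y_n|)^{N(t)+1}\le e^{C\varepsilon u(t)}$. In the fourth,

$$|W|\le|\mathcal Y|^{\varepsilon t+1}\sum_{i\le\varepsilon t}\binom{3t}i\le(3e|\mathcal Y|^2/\varepsilon)^{\varepsilon t}.$$

For reversible kernels, the bound on $\rho$ is Lemma 2(b). For arbitrary kernels, each word in $W$ has a run of length at least $t/(2N(t))\ge(t\log n)^{1/(1+a)}$, and Lemma 2(a) applies. This proves (9). Now fix $\varepsilon$ so that $3\omega(\varepsilon)\le c_0/2$.

We divide $[k_0,n]$ into windows which halve in length as they approach $n$. Let $I$ be the least integer with $2^I\ge1/p_n^*$, and let $J$ be the largest with $2^{J+1}\le n-k_0$. Then $I<J$ for large $n$. Put

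$$s_{J+1}=k_0,\qquad s_j=n-2^j\quad(I\le j\le J).$$

The length $s_j-s_{j+1}$ equals $2^j$ for $j<J$, and lies in $[2^J,3\cdot2^J]$ for $j=J$. Let $W_j$ be the corresponding set of words for $t=2^j$. Put $K_j=|W_j|$ and $K_{J+1}=K$.

Apply (5) to each window in turn. Since $u(2t)\le2u(t)$, the bounds (9) give

$$e_{s_I}(K_I)\le\eta+\sum_{j=I}^J\mathbb P(\Gamma_{s_{j+1}:s_j}\notin W_j)+C_0K\sum_{j\ge I}e^{-c_0u(2^j)/2}.$$

The last sum tends to zero, because $u(2^I)\to\infty$ and $u(2^j)$ grows geometrically in $j$. Every window except the earliest lies in $[n/2,n]$. By Markov's inequality, the middle sum is therefore at most

$$p_{\lfloor n/2\rfloor}\sum_{j=I}^{J-1}\frac{2^j}{N(2^j)}+\frac1{N(2^J)}\sum_{k\le n}p_k.\tag{10}$$

In all four cases, $\sum_{j=I}^{J}2^j/N(2^j)=O(1/p_n^*)$ and $N(2^J)\ge cnp_n^*$. Also $p_n^*$ is regularly varying with index greater than $-1$, so $p_{\lfloor n/2\rfloor}=o(p_n^*)$ and $\sum_{k\le n}p_k=o(np_n^*)$. Thus (10) tends to zero, and $e_{s_I}(K_I)\le\eta+o(1)$.

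Finally, apply (6) between $s_I$ and $n$ with $\mathcal Y'=\mathcal Y_n$. The constant words of length $2^I$ belong to $W_I$, so $|\mathcal Y_n|\le K_I$ and

$$\Delta_n\le\eta+o(1)+2^{I+1}p_{\lfloor n/2\rfloor}+C_0K_I^2e^{-c_0u(2^I)}=\eta+o(1).\qquad\square$$

### 5.3 Constructing Non-Ergodic Algorithms

To check the rates in our examples we use a standard result. The subgeometric case is also stated in [8, Theorem 1.1].

**Proposition 3** ([17, 22]). *Let $P$ be an irreducible aperiodic kernel on a countable space with stationary law $\pi$, and let $\tau$ be the hitting time of a fixed state. If $\mathbb P_\pi(\tau>t)=O(t^{-\alpha-2})$, then $\beta(t)=O(t^{-\alpha})$. If $\mathbb P_\pi(\tau>t)\le Ce^{-ct^a}$ with $a\in(0,1]$, then $P$ has order $a$.*

Now let $P_0,P_1$ be the kernels of Example 1 or 2. An *excursion rule* of duration $T$ is a rule for choosing between them along a path started at $o$, which uses $P_0$ at age $0$ and at all ages $t\ge T$. Here *age* means time since the rule began.

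A *plan* consists of an observation time $n^*$, a random starting time $S\in\{1,\dots,n^*\}\cup\{\infty\}$, and an excursion rule for each possible finite value of $S$.

**Lemma 3.** *Suppose there is $\kappa>0$ such that, for every integer $m$ and every finite $F\subset\mathcal X$, some plan with $S>m$ has these properties:*

(i) $\mathbb P(S<\infty)\ge\kappa$;

(ii) *for each possible $s$, rule $s$ leaves the chain outside $F$ at age $n^*-s$ with probability at least $\kappa$;*

(iii) $\sum_s\mathbb P(S=s)\,\mathbb P(\text{rule }s\text{ switches at age }k-s)\le p_k$ *for all $k$.*

*Then some algorithm obeying $p$ is not ergodic.*

**Proof:** Take finite sets $F_i\uparrow\mathcal X$. Choose a plan for each $F_i$, starting after all earlier rules have ended and all earlier observation times have passed. By cancelling each plan with a suitable probability, we may assume that $\mathbb P(S_i<\infty)=\kappa':=\min\{\kappa,\pi(o)/4\}$.

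Draw the $S_i$ independently. Use $P_0$ at all times, except that if $S_i<\infty$ and $X_{S_i}=o$, the corresponding rule is run from time $S_i$. By (iii), this algorithm obeys $p$.

Suppose it is ergodic. The law of $X_s$ given $S_i=s$ equals its law given $S_i=\infty$. So for large $i$ and every possible $s$,

$$\mathbb P(X_s=o\mid S_i=s)\ge\mathbb P(X_s=o)-\kappa'\ge\pi(o)/2.$$

Hence $\mathbb P(X_{n_i^*}\notin F_i)\ge\kappa\kappa'\pi(o)/2$. This contradicts ergodicity, since $\pi(F_i)\to1$. $\square$

With one exception, our plans use a single rule, with duration $T$ and at most $N$ switches. Let $\mathcal I$ be an interval of times after $T$ with

$$\sum_{k\in\mathcal I}p_k\ge\kappa N,\qquad 0<\kappa\le1.\tag{11}$$

We can then choose $S$ so that $\mathbb P(S<\infty)=\kappa$, so that $S+T\in\mathcal I$ whenever $S$ is finite, and so that $\mathbb P(S=s)\le p_{s+T}/N$. A switch at time $k$ requires $k\le s+T$, and then $p_{s+T}\le p_k$. Thus (i) and (iii) hold. We say that the rule is *timed to end in* $\mathcal I$.

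### 5.4 Proof of Proposition 1

Under either kernel, the chain reaches $o$ from $B_j$ within $\ell_j+1$ steps. Since $\ell_i\ge i+2$, for $j\ge1$ we have

$$\pi\Big(\bigcup_{i\ge j}B_i\Big)\le2m_{j-1}\le\frac2{(j+1)!}\le Ce^{-c\ell_j^a}.$$

Hence $\mathbb P_\pi(\tau>t)\le Ce^{-ct^a}$, and both kernels have order $a$ by Proposition 3.

Let $p_n^*=(n\log n)^{-1/(1+a)}$. There are $\delta>0$ and arbitrarily large $n$ with $p_n\ge\delta p_n^*$. For such $n$, put $T=\lfloor n/2\rfloor$ and $J=\lceil Anp_n^*\rceil$. If the constant $A$ is large enough, then for large $n$,

$$\sum_{j=1}^J\ell_j\ge cJ(J\log J)^{1/a}\ge n.$$

Consider the following rule. If the first step does not lead to $(0,1)$, keep $P_0$. Otherwise use $P_{j\bmod2}$ while in $B_j$, and return to $P_0$ for good at age $T$ or on entering $B_{J+1}$, whichever comes first. This rule makes at most $J+1$ switches.

The first step succeeds with probability $m_0/4$. If the rule were never stopped, the times spent in $B_1,B_2,\dots$ would be independent, and the time in $B_j$ would be uniform on $\{1,\dots,\ell_j\}$. By symmetry, the sum of the first $J$ of these times is at least its mean with probability at least $1/2$. That mean exceeds $n/2$.

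So with probability at least $m_0/8$, the chain moves outwards through the rows until age $T$. It spends at most $\ell_j$ steps in $B_j$. For any finite $F$ and large $n$, it is then outside $F$ at every age in $[n/7,T]$.

Time the rule to end in $[3n/4,n]$, and take $n^*=\lfloor2n/3\rfloor$. Every possible age $n^*-s$ lies in $[n/7,T]$ for large $n$. Condition (11) holds with $\kappa$ independent of $n$, because the sum is at least $\delta np_n^*/4$. Lemma 3 completes the proof. $\square$

### 5.5 Proof of Proposition 2

By *climbing* we mean using $P_0$ at unprimed states and $P_1$ at primed states. Let $F_L=\{j,j':j<L\}$.

**Lemma 4.** *In Example 2, the following hold with an absolute constant $C$.*

(a) *Under either kernel, the hitting time $\tau$ of $0$ satisfies, for all $L$ and $t$,*

$$\mathbb P_\pi(\tau>t)\le C(t+1)2^{-L}+Ce^{-r_Lt/25}.$$

(b) *Let $i<L$ and $\Lambda=4+4\sum_{j=i}^{L-1}1/h_j$. Climbing from $i$ to an unprimed state at least $L$ takes at most $2\Lambda$ switches and at most $2\Lambda/q_L$ steps, in expectation.*

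(c) *Let $L\ge1$. Under $P_0$, a chain started at an unprimed state at least $2L$ avoids $F_L$ for $\lfloor L/(2r_L)\rfloor$ steps with probability at least $1/2$.*

(d) *Under $P_0$, the expected time from $0$ to $L'$, and hence to $L$, is at most $C2^L/r_L$.*

**Proof:** (a) Under either kernel, each primed state is a leaf attached to one unprimed state. Each unprimed state has at most one leaf, whose mass is no larger than its own. Give $j$ and its leaf the *level* $j$.

Put $V(j)=(3/2)^j$, and give the leaf at $j$ the value $(1+r_j/12)V(j)$. For $j\ge1$,

$$P_\gamma V(j)-V(j)\le\Big(-\frac13+\frac14+\frac1{24}\Big)r_jV(j)=-\frac{r_j}{24}V(j).$$

At a leaf of level $j\ge0$ the drift equals $-r_jV(j)/24$. So $P_\gamma V\le(1-r_L/25)V$ at every state of level at most $L$, other than $0$. Also $V\ge1$ and $\pi(V)\le C$. The stationary chain exceeds level $L$ by time $t$ with probability at most $C(t+1)2^{-L}$. These bounds give (a).

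(b) Put $H(j)=\sum_{k<j}1/h_k$ and $H(j')=H(j+h_j)$. By (3), $h_{j+h_j}\le2h_j$, so $H(j')\ge H(j)+1/2$. A downward step lowers $H$ by at most one. While climbing, the drift of $H$ is therefore at least $q_j/2-r_j\ge q_j/4$ at $j$. It is zero at $j'$.

Until the climb ends, $H\le H(L+h_L)\le H(L)+1$. By optional stopping, the expected sum of $q_{X_t}$ over the steps taken from unprimed states is at most $\Lambda$. This is also the expected number of moves to primed states. Each such move costs two switches and an average wait of two steps. The expected time at unprimed states is at most $\Lambda/q_L$. Since $q_L\le1/4$, part (b) follows.

(c) Reaching $F_L$ requires more than $L$ downward moves from states at least $L$. The expected number of these in $t$ steps is at most $tr_L$. Apply Markov's inequality.

(d) The transition graph of $P_0$ is a tree. By the commute time identity, the expected time to cross an edge $\{x,y\}$ is at most $1/(\pi(x)P_0(x,y))$. Sum along the path from $0$ to $L'$. $\square$

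We now treat the classes in turn. In each case we obtain an excursion rule by abandoning a procedure, and returning to $P_0$ for good, when it reaches a stated limit on time or on switches. A completed procedure also ends with $P_0$.

**Order $a<1$.** Let $b=\min\{1,(1/a-1)/2\}$, and take

$$r_j=\tfrac1{16}(j+1)^{1-1/a},\qquad h_j=1+\lfloor b\log_2(j+1)\rfloor.$$

Then (3) holds. Lemma 4(a) with $L=\lceil t^a\rceil$, together with Proposition 3, shows that the kernels have order $a$.

There are $\delta>0$ and arbitrarily large $n$ with $p_n\ge\delta n^{a-1}/\log n$. Put $L=\lceil n^a\rceil$ and climb from $0$ to $2L$. By Lemma 4(b), this takes $O(n^a/\log n)$ switches and $O(L^{1+b})=o(n)$ steps in expectation. With limits $T=\lfloor n/4\rfloor$ and a suitable $N=O(n^a/\log n)$, the climb succeeds with probability at least $1/2$.

Since $L/(2r_L)\ge n$, Lemma 4(c) shows that the chain avoids $F_L$ at all ages in $[T,n]$ with probability at least $1/4$. Time the rule to end in $[n/2,n]$, and take $n^*=n$. Then (11) holds uniformly in $n$, and Lemma 3 applies.

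**Order $1$.** Take $h_j=1$ and $r_j=2^{-10}$. Lemma 4(a) with $L=t$ shows that the kernels have order 1.

Climbing from $0$ to $2L$ takes at most $96L$ steps in expectation. So it succeeds within $T_L=256L$ steps with probability at least $1/2$. Since $L/(2r_L)=2T_L$, the resulting rule leaves the chain outside $F_L$ at age $2T_L$ with probability at least $1/4$.

There are $\delta\in(0,1]$ and arbitrarily large $n$ with $p_n\ge\delta/\log n$. Take $n^*=n$. For each power of two $L\in[n^{1/4},n^{1/2}]$, let $S=n-2T_L$ with probability $\delta/\log n$, and use the rule for $L$. The total probability tends to $\delta/(4\log2)$, which lies in $(0,1)$.

The rule for $L$ switches only at times in $(n-2T_L,\,n-T_L]$, and these intervals are disjoint. So the probability of a switch at any $k\le n$ is at most $\delta/\log n\le p_k$, and there are no later switches. Lemma 3 applies.

**Polynomial rate.** Let $\varepsilon=1/(2\alpha+6)$, and take

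$$r_j=\tfrac1{16}2^{-\varepsilon j},\qquad h_j=1+\lfloor\varepsilon j/8\rfloor.$$

Then (3) holds. Lemma 4(a) with $L=\lfloor(\log_2t)/(2\varepsilon)\rfloor$ gives $\mathbb P_\pi(\tau>t)=O(t^{-\alpha-2})$, so $\beta(t)=O(t^{-\alpha})$.

There are $\delta\in(0,1]$ and arbitrarily large $n$ with $\sum_{k=n}^{n^2}p_k\ge\delta$. Put

$$i=\lfloor\tfrac14\log_2n\rfloor,\qquad L=\lceil(2/\varepsilon)\log_2n\rceil.$$

Run $P_0$ until the chain reaches $i$, and then climb to $2L$. The first stage makes no switches, and takes $O(\sqrt n)$ steps in expectation by Lemma 4(d). In the second stage, $\Lambda\le4+8L/h_i=O(1)$ and $1/q_{2L}=O(\sqrt n)$. With limits $T=\lfloor n/2\rfloor$ and a suitable $N$ *independent of* $n$, the procedure therefore succeeds with probability at least $1/2$.

Since $L/(2r_L)\ge n^2$, the chain avoids $F_L$ at all ages in $[T,n^2]$ with probability at least $1/4$. Time the rule to end in $[n,n^2]$, take $n^*=n^2$, and apply Lemma 3.

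**No rate.** Suppose that $\sum p_n=\infty$. Take $h_j=1$ and $r_0=r_1=1/16$. We choose the remaining $r_j$ inductively.

Given $r_0,\dots,r_L$, run $P_0$ until the chain reaches $L'$, and then $P_1$ until it reaches $L+1$. This takes two switches. By Lemma 4(d), it succeeds with probability at least $1/2$ within a time $T$ which does not depend on $r_{L+1},r_{L+2},\dots$.

Choose $n$ with $\sum_{k=T+L}^np_k\ge1$, and put $r_{L+1}=\min\{r_L,1/(2n)\}$. After a success, the chain avoids $F_{L+1}$ for $n$ steps with probability at least $1/2$. Time the rule to end in $[T+L,n]$, take $n^*=n$, and apply Lemma 3. $\square$

### 5.6 Proof of Theorem 4

As in [4], let $Z_n=X_n^{\Gamma_n}$. This process takes a step of $P_1$. It is then inverted, and a switch occurs, if the result lies below $b_n$.

Let $\xi$ be standard normal, with density $\varphi$. The mean increment of $P_1$ at $x$ is

$$d(x)=-\mathbb E\left[\xi^+\,\frac{2x\xi+\xi^2}{1+(x+\xi)^2}\right]+\mathbb E[|\xi|;\,\xi\le-x].$$

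By dominated convergence, $x\,d(x)\to-1$ as $x\to\infty$. The second moment of the increment is at most one, and tends to one.

For $n\ge2$ we have $Z_{n-1}\ge b_{n-1}\ge b_n$. So a switch occurs exactly when the proposal lands in $(0,b_n)$, where it is always accepted. Thus

$$\mathbb P(\Gamma_n\ne\Gamma_{n-1}\mid\mathcal G_{n-1})=\int_0^{b_n}\varphi(y-Z_{n-1})\,dy\le b_n.\tag{12}$$

**Sufficiency.** For $V(x)=1+2x^2$, the moments above give $P_1V(x)-V(x)\to-2$. Bounded intervals are small for $P_1$, so Foster's drift condition holds. By [16, Theorem 14.3.4], it follows that

$$\sum_t\|P_1^t(x,\cdot)-P_1^t(y,\cdot)\|\le C(V(x)+V(y)).$$

The summands are nonincreasing and at most one. So the $t$th is at most $[C(V(x)+V(y))/t]^{1/4}$. Since $\pi(V^{1/4})<\infty$, integration gives $\beta(t)=O(t^{-1/4})$ for $P_1$, and by inversion for $P_{-1}$. Now apply (12), Remark 1 and Theorem 2.

**Necessity.** We first sharpen [4, Lemma 3]. There is $\kappa\in(0,1/32]$ such that a $P_1$ chain started at $z\ge2$ stays above $z/2$ for $\lfloor\kappa z^2\rfloor$ steps with probability at least $1/2$. Indeed, its drift above $z/2$ is at least $-C/z$. For small $\kappa$, the accumulated drift is therefore at least $-z/4$. By Kolmogorov's inequality, the martingale part reaches $-z/4$ with probability at most $16\kappa$.

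Suppose that the algorithm is ergodic. Then $(Z_n)$ is bounded in probability, since $Z_n\le\max(X_n,1/X_n)$. Also $\mathbb P(Z_n\le2)\ge\mathbb P(1/2\le X_n\le2)\ge c$ for large $n$. By (12), a switch at a large time $j$ has probability at least $cb_j$.

Let $\ell(k)=\lfloor\kappa/b_k^2\rfloor$, with $k$ large, and let $k\le j\le k+\ell(k)$. A switch at time $j$ gives $Z_j>1/b_k$. With conditional probability at least $1/2$, the process then stays above $1/(2b_k)$, without another switch, until time $k+\ell(k)$. These events are disjoint for different $j$. Hence

$$\sum_{j=k}^{k+\ell(k)}b_j\le C\,\mathbb P\big(Z_{k+\ell(k)}>1/(2b_k)\big)\longrightarrow0\qquad(k\to\infty).\tag{13}$$

Starting from a large $k_0$, define $\ell_i=\ell(k_i)$ and $k_{i+1}=k_i+\ell_i$. For $k=k_i$, the left side of (13) is at least $\kappa b_{k_{i+1}}/b_{k_i}^2$. So eventually $b_{k_{i+1}}\le b_{k_i}^2$, which gives $\ell_{i+1}\ge4\ell_i^2$.

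It follows that $k_{i+1}\le2\ell_i$ and $k_{i+2}\ge k_{i+1}^2$ for large $i$. If $k_i\le n<k_{i+1}$, then $[n,n^2]\subset[k_i,k_{i+2}]$. Two applications of (13) give $\sum_{j=n}^{n^2}b_j\to0$. $\square$

### 5.7 Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5:** Section 5.2 uses the rate and reversibility only through bounds on $\rho(w)$, and through the fact that $\beta(t)\to0$. We verify both. Write $\beta_P$ for the coefficient $\beta$ of the single kernel $P$.

For a word $w$ of length $t$, expand $P_w$ as an average of products in which each factor is $P$, independently with probability $\theta$. Except with probability $Ce^{-ct}$, at least $\lceil\theta t/2\rceil$ factors are $P$. Lemma 2(b), applied to the family $\{P\}$, gives

$$\rho(w)\le\beta_P(\lceil\theta t/2\rceil)^{1/4}+Ce^{-ct}.$$

This is the required bound of order $a$, or a polynomial bound with exponent $\alpha/4$.

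In the same expansion, $m$ consecutive factors are $P$ except with probability at most $(1-\theta^m)^{\lfloor t/m\rfloor}$. Every factor preserves $\pi$ and contracts total variation, so

$$\beta(t)\le\beta_P(m)+(1-\theta^m)^{\lfloor t/m\rfloor}.$$

Let $t\to\infty$ and then $m\to\infty$. $\square$

**Proof of Corollary 1:** The kernels have the form required in Theorem 5, where $P$ is the Metropolis kernel whose increment $\xi$ is uniform on the given ball. Let $V(x)=e^{\lambda|x|/2}$. As $|x|\to\infty$, we have $|x+\xi|-|x|-\langle x/|x|,\xi\rangle\to0$ uniformly on the ball. Pairing $\xi$ with $-\xi$ gives

$$\frac{PV(x)}{V(x)}\longrightarrow1-\tfrac12\,\mathbb E\big(1-e^{-\lambda|\xi_1|/2}\big)^2<1.$$

Compact sets are small and $PV$ is locally bounded, so $P$ is geometrically ergodic [16, Theorem 15.0.1]. Condition (A1) holds by Remark 1, and Theorem 5 applies. $\square$
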